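# Memory–Computation Tradeoffs in Semi-Amortized Optimization with a Hidden Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned optimizer or meta-learner often meets a new problem only through function values and gradients. It is not told which training instance the problem resembles, so retrieval must be paid for from the same budget as refinement. We determine what a memory is worth in this setting. Suppose an unknown $L$-smooth convex function on a set of radius $R$ is uniformly $\delta$-close to one of $M$ stored functions. Put $Q=LR^2/\varepsilon$ and $H=\log_2M$. For $\delta\le\varepsilon/4$, the optimal number of first-order calls for accuracy $\varepsilon$ is

$$\min\Big\{M,\ \sqrt Q,\ (HQ)^{1/3},\ H+(H^2Q\,\delta/\varepsilon)^{1/3}\Big\},$$

up to logarithmic factors in $Q$. The lower bound holds for all randomized algorithms.

For Lipschitz families with a hidden $d$-dimensional parameter, this gives the full memory–computation tradeoff. With enough memory, $O(d\log(1/\varepsilon))$ calls suffice in any decision dimension and without strong convexity. Between about $d$ and $(d/\varepsilon)^{1/3}$ calls, the optimal memory for budget $K$ is $\big(\widetilde\Theta(d^2/(K^3\varepsilon^2))\big)^d$. A logarithmic query bound also holds for stationary points of nonconvex objectives.

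## 1 Introduction

Amortized optimization spends offline effort on a family of problems so that later members can be solved quickly [2]. Pan, Castellano, Shen and Mallada [15] asked how much offline information is needed when only $K$ online steps are allowed. Their scheme reads the parameter $\theta$ of the new instance, retrieves the solution stored at the nearest parameter, and refines it by projected gradient descent.

Retrieval is free in that scheme because $\theta$ is given. In gradient-based meta-learning [8] and for learned optimizers [3], the new task usually arrives without such a description. Even an available label may measure task similarity poorly, as Pan et al. observe in a later version of their work [16, Remark 2]. Trying every stored solution is too expensive when the memory is large. This leads to the question studied here:

> *How much can a memory of past instances reduce the oracle complexity of convex optimization when the oracle is the only access to the new instance?*

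We answer it up to logarithmic factors. The algorithms never have to identify the nearest stored instance. Each small decrease of the objective, started from a suitably chosen point, rules out half of the memory.

**Table 1.** Memory complexity for smooth convex families with a hidden parameter in $[0,1]^d$, for $d\lesssim\varepsilon^{-1/2}$. Constants and powers of $\log(1/\varepsilon)$ are omitted.

| Online budget | $M(K,\varepsilon)^{1/d}$, upper and lower bound |
|---|---|
| $K\lesssim d$ | $\infty$ |
| $d\lesssim K\lesssim(d/\varepsilon)^{1/3}$ | $d^2/(K^3\varepsilon^2)$ |
| $(d/\varepsilon)^{1/3}\lesssim K\lesssim\varepsilon^{-1/2}$ | $1/\varepsilon$ |
| $K\gtrsim\varepsilon^{-1/2}$ | $0$ |

**Paper contributions.**

- *Oracle complexity with memory (Theorem 1).* We determine the number of calls jointly in the memory size, the mismatch and the accuracy.
- *Memory complexity (Theorem 2; Corollary 1).* We prove the four regimes of Table 1. The lower bounds allow any training procedure and any online method.
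- *Compiled memory and nonconvex objectives (Theorem 3).* The stored functions can be replaced by $O(M\log M)$ vectors, at a cost polylogarithmic in $M$. The same construction finds stationary points of nonconvex functions with $O(\log M)$ gradients.

Section 2 discusses earlier work, Section 3 gives the model and algorithms, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2 Related Literature

**Amortized optimization and multiple predictions.** The bounds in [15, 16] assume an observed parameter and fix projected gradient descent as the online method. Algorithms with portfolios of predictions [7] and with several warm starts [5] must also choose among stored candidates, usually at a cost that grows with the number of candidates tried. Here the memory may be exponentially larger than the online budget.

**Query learning of finite classes.** Discarding half of a hypothesis class per step is a classical idea [13]. Amin, Kearns and Syed [1] characterize optimization over a finite class by value queries through its haystack dimension, up to a logarithm of the class size. That quantity can be as large as the class. We show that first-order information always permits halving for smooth convex functions, and we determine its cost when no stored function is exactly right.

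**Oracle complexity and stable centers.** Without memory, the high-dimensional complexity is $\Theta(\sqrt Q)$ [14]. Our inner routine combines accelerated level methods [12] with the stability of the Steiner point, as used by Bubeck et al. [6] for chasing nested convex bodies.

The rate $K^{-3}$ arises in recent work on mismatched geometries. Loginov et al. [4] prove such a lower bound on the $\ell_1$ ball using randomly shifted coordinates. We also recall related 2026 work of Martínez-Rubio, Guzmán and coauthors. We claim no novelty for this rate on the hull of few points (Lemma 3), or for driving a level method by a slowly moving center. Our lower bounds use hidden chains [17] and local smoothing [9], and our search tree uses ring separators [10, 11].

To our knowledge, the term $H+(H^2Q\delta/\varepsilon)^{1/3}$, its optimality, and the resulting memory law are new.

## 3 Problem Setup

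### 3.1 Parameterized Convex Optimization Problem

We minimize $f(x;\theta)$ over a compact convex set $\mathcal X\subset\mathbb R^{d_{\mathcal X}}$ contained in a Euclidean ball of radius $R$. The dimension $d_{\mathcal X}$ is unrestricted. A point is *$\varepsilon$-optimal* if its value is at most $f^\star+\varepsilon$, where $f^\star$ is the minimum over $\mathcal X$.

**Assumption 1.** Each objective is convex and has an $L$-Lipschitz gradient on $\mathcal X$.

**Assumption 2.** The parameter space is $\Theta=[0,1]^d$, and $|f(x;\theta)-f(x;\theta')|\le\|\theta-\theta'\|_\infty$ for all $x\in\mathcal X$.

**Assumption justification.** These are normalized forms of the convexity, smoothness and parameter assumptions of [15]. No growth condition is imposed. Assumption 2 is needed only for the results on parametric families.

### 3.2 Semi-amortized optimization framework

There are two oracles.

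- *Offline oracle:* given $\theta$, it returns the instance $f(\cdot;\theta)$.
- *Online oracle:* given $x\in\mathcal X$, it returns the value and gradient of the test instance. The test parameter is hidden.

Offline calls may be adaptive, and computation on stored information is not charged.

**Definition 1 (query complexity).** $K^\star(M,\delta,\varepsilon)$ is the least $K$ with the following property. For every $\mathcal X$ and every memory $f_1,\dots,f_M$ satisfying Assumption 1, some algorithm with $K$ online calls finds an $\varepsilon$-optimal point with probability at least $2/3$, for every $f$ satisfying Assumption 1 and

$$\min_m\ \sup_{x\in\mathcal X}|f(x)-f_m(x)|\le\delta. \tag{1}$$

**Definition 2 (memory complexity).** $M(K,\varepsilon)$ is the least number of offline calls that lets a scheme with $K$ online calls find an $\varepsilon$-optimal point with probability at least $2/3$. This must hold for every family satisfying Assumptions 1–2 and every test parameter.

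Throughout,

$$Q=LR^2/\varepsilon,\qquad H=\log_2M,\qquad \ell=\ln Q,$$

and $c,C$ are positive absolute constants. In the main results, $Q$ exceeds a sufficiently large absolute constant.

**Online phase.** For a finite nonempty set $Z$, its *Steiner point* is $s(Z)=\mathbb E\,\arg\max_{z\in Z}\langle\xi,z\rangle$, with $\xi$ standard Gaussian. It lies in the convex hull of $Z$. The first algorithm looks for a small decrease from an anchor $a$.

> **Algorithm 1: descent.** The inputs are $a\in\mathcal X$, $\tau\in(0,1]$, an integer $k\ge1$, and a finite set $Z\subset\mathcal X$, which is updated in place.
>
> Query $f(a)$. Put $\varphi(z)=\big(f(a+\tau(z-a))-f(a)\big)/\tau$ and $x=a$. Repeat until $k$ steps have been accepted:
>
> 1. Query $\varphi$ at $y=(1-1/k)x+s(Z)/k$.
> 2. Let $Z'=\{z\in Z:\varphi(y)+\langle\nabla\varphi(y),z-y\rangle\le-\varepsilon/2\}$. If $Z'$ is empty, halt.
> 3. If $\|s(Z')-s(Z)\|^2\le\varepsilon k/(4\tau L)$, accept the step and set $x\leftarrow(1-1/k)x+s(Z')/k$.
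> 4. Set $Z\leftarrow Z'$.
>
> Query and return $b=a+\tau(x-a)$.

The second algorithm turns each decrease into information about the memory.

> **Algorithm 2: median halving.** Let $S=\{1,\dots,M\}$, let $Z$ contain one minimizer of each $f_m$, and put $\tau=11\delta/\varepsilon$. Repeat:
>
> 1. Let $F(x)$ be the $\lceil|S|/2\rceil$-th smallest of the values $f_m(x)$, $m\in S$. Choose an anchor $a\in\arg\min_{\mathcal X}F$.
> 2. Run Algorithm 1 from $a$ to obtain $b$. If it halts, output the best anchor so far and stop.
> 3. Keep those $m\in S$ with $f_m(a)\ge f(a)-\delta$ and $f_m(b)\le f(b)+\delta$.

## 4 Main results: memory–accuracy–computation tradeoff

### 4.1 Arbitrary memories

**Theorem 1.** *Let $M\ge2$ and $0\le\delta\le\varepsilon/4$. Then*

$$K^\star(M,\delta,\varepsilon)\le C\min\Big\{M,\ \sqrt Q,\ (HQ\ell)^{1/3},\ H+(H^2Q\ell\,\delta/\varepsilon)^{1/3}\Big\},$$

$$K^\star(M,\delta,\varepsilon)\ge \frac c\ell\min\Big\{M,\ \sqrt Q,\ (HQ)^{1/3},\ H+(H^2Q\,\delta/\varepsilon)^{1/3}\Big\}.$$

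*The upper bound is attained deterministically. The lower bound holds on Euclidean balls of dimension polynomial in $Q$.*

The proof is in Appendices A and B.

**Logarithmic retrieval.** If $\delta\le\varepsilon^2/(LR^2\ell)$, then $O(\log M)$ calls suffice. The stored functions need no relation to one another.

**Cost of mismatch.** For larger $\delta$, the cost grows as $\delta^{1/3}$ until $\delta\approx\varepsilon/H$. Beyond that point, keeping whole instances gives no worst-case advantage over keeping their solutions, up to logarithms.

**Growth conditions.** Suppose $f(x)-f^\star\ge\Phi\,\mathrm{dist}(x,\arg\min f)^\beta$ with $\beta\ge2$. A point with gap $2\varepsilon'$ is within $(2\varepsilon'/\Phi)^{1/\beta}$ of a minimizer. Restarting on these balls halves the gap each time. Thus, at an extra factor $O(\ell)$, the upper bound holds with $Q$ replaced by $C+L\Phi^{-2/\beta}\varepsilon^{2/\beta-1}$. For strongly convex functions this is of the order of the condition number.

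### 4.2 Parametric families

**Theorem 2.** *Let $L=R=1$ and $K\ge1$, so that $\ell=\ln(1/\varepsilon)$.*

*(a) If $K\le c\min\{d,\varepsilon^{-1/2}/\ell\}$, then $M(K,\varepsilon)=\infty$.*

*(b) If $Cd\ell\le K\le c\,(d/(\varepsilon\ell))^{1/3}$, then*

$$\left(\frac{c\,d^2}{\ell K^3\varepsilon^2}\right)^{d}\le M(K,\varepsilon)\le\left(\frac{C\ell^3d^2}{K^3\varepsilon^2}\right)^{d}.$$

*(c) If $C(d\ell^2/\varepsilon)^{1/3}\le K\le c\,\varepsilon^{-1/2}/\ell$, then*

$$\big(c/(\ell\varepsilon)\big)^d\le M(K,\varepsilon)\le(C/\varepsilon)^d.$$

*(d) If $K\ge C\varepsilon^{-1/2}$, then $M(K,\varepsilon)=0$.*

*For deterministic schemes, the lower bounds also apply to the number of stored bits, even when the offline phase sees the entire family.*

The proof is in Appendix C.

**Price of hiding the parameter.** With $\theta$ observed, $(C/\varepsilon)^d$ stored solutions suffice without any online call. With $\theta$ hidden and $K\approx d\ell$, the exponent of $1/\varepsilon$ doubles. The penalty disappears at $K\approx(d/\varepsilon)^{1/3}$.

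**Random training sets.** The algorithms never use the training parameters. Suppose the training and test instances are drawn independently from any distribution on $\Theta$. Partition $\Theta$ into $\lceil1/\delta\rceil^d$ cubes, of masses $p_i$. Then (1) fails with probability at most $\sum_ip_i(1-p_i)^M\le\lceil1/\delta\rceil^d/(eM)$.

Theorem 2 and monotonicity in $K$ also give the memory cost of acceleration, in the sense of [15].

**Corollary 1.** *Fix $d$ and $\alpha>2$. Up to factors polylogarithmic in $K$, the memory needed for error $K^{-\alpha}$ is $K^{\alpha d}$ if $\alpha\le3$, and $K^{(2\alpha-3)d}$ if $\alpha\ge3$.*

### 4.3 Compiled memory and the nonconvex case

Algorithm 2 evaluates stored functions online. The next result, proved in Appendix D, removes this requirement.

**Theorem 3.** *Let $M\ge2$. In each setting below, the memory can be compiled into $O(MH)$ vectors and scalars, after which the stored functions are not used.*

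*(a) Let $f,f_1,\dots,f_M$ be continuously differentiable, possibly nonconvex. Suppose $\sup_{\mathcal X}\|\nabla f-\nabla f_m\|\le\Delta$ for some $m$, where $\Delta>0$ is known. Then $O(H)$ gradient calls find $x$ with*

$$\|x-\Pi_{\mathcal X}(x-\nabla f(x))\|\le101H^2\Delta.$$

*(b) In the setting of Theorem 1, $O\big(H^4\ell^{1/3}(1+Q\delta/\varepsilon)^{1/3}\big)$ calls find an $\varepsilon$-optimal point.*

For fixed $d$, the upper bounds of Table 1 therefore also hold when memory is counted in stored vectors.

### 4.4 Meta proof framework

**$O(\cdot)$ proof.** At a minimizer of the median, a decrease of more than $2\delta$ contradicts at least half of the remaining memory. To find such a decrease, we shrink the stored solutions toward the anchor by a factor of order $\delta/\varepsilon$. This reduces the effective smoothness by the same factor. By convexity, a discarded solution is not needed at later anchors, so all rounds share one bound on the movement of the Steiner point.

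**$\Omega(\cdot)$ proof.** We chain together about $H/\ell$ search problems. Each hides one special affine form among many. Small random offsets, absent from the memory, prevent a query from testing more than a few forms at once. Every affine piece of the objective contains just one random offset, so the mismatch does not accumulate along the chain.

## 5 Conclusion, Limitations, and Future Work

A memory can reduce the online cost of smooth convex optimization from $\varepsilon^{-1/2}$ to $d\log(1/\varepsilon)$ calls without any description of the new instance. Smaller memories obey an optimal cubic exchange law.

**Limitations and future work.** Our bounds count oracle calls. Minimizing the median and computing the fixed points of Appendix D may be expensive, and we claim no efficient implementation. A factor $\ell^{4/3}$ remains between the bounds of Theorem 1, and the powers of $H$ in Theorem 3 are not optimized. The corresponding tradeoff for noisy gradients is left open.

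## A Proof of Theorem 1: complexity upper bound

The first lemma is a finite-set version of the movement bound in [6].

**Lemma 1.** *Let $Z_1\supseteq Z_1'\supseteq Z_2\supseteq\dots\supseteq Z_N'\ne\emptyset$ be subsets of $\mathcal X$ with $|Z_1|\le M$. Then*

$$\sum_{i=1}^N\|s(Z_i)-s(Z_i')\|\le4R\sqrt{\ln(2eN)\ln(2eM)}.$$

*Proof.* Let $h_Z(\xi)=\max_{z\in Z}\langle\xi,z\rangle$. Gaussian integration by parts gives $s(Z)=\mathbb E[\xi h_Z(\xi)]$. For suitable unit vectors $v_i$, the sum therefore equals

$$\mathbb E\sum_i\langle\xi,v_i\rangle\big(h_{Z_i}(\xi)-h_{Z_i'}(\xi)\big).$$

Fix $z_0\in Z_N'$. The differences are nonnegative, and their sum is at most $\max_{z\in Z_1}\langle\xi,z-z_0\rangle$. So the expectation is at most

$$\mathbb E\Big[\max_i|\langle\xi,v_i\rangle|\cdot\max_{z\in Z_1}|\langle\xi,z-z_0\rangle|\Big].$$

For $N$ centered Gaussians of variance at most one, the expected maximum square is at most $\int_0^\infty\min\{1,2Ne^{-t/2}\}\,dt=2\ln(2eN)$. Apply Cauchy–Schwarz and $\|z-z_0\|\le2R$. ∎

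**Lemma 2.** *Run Algorithm 1 at most $P$ times, with common $\tau,k$ and a shared set $Z$. Suppose $Z$ initially has at most $M$ points, including an $(\varepsilon/2)$-optimal point $z^\star$.*

1. *Every completed run satisfies $f(b)\le f(a)-\tau\varepsilon/5$.*
2. *If a run halts, some anchor used so far is $\varepsilon$-optimal.*
3. *For a suitable $k$, the total number of calls is $O\big(P+(P\tau QH\ln(2+QH))^{1/3}\big)$.*

*Proof.* The function $\varphi$ is convex and $\tau L$-smooth. It satisfies $\varphi(a)=0$ and $\varphi(z)\le f(z)-f(a)$. Let $A$ be its linearization at $y$.

(1) An accepted step from $x$ to $x'$ has $A(s(Z'))\le-\varepsilon/2$ and $x'-y=(s(Z')-s(Z))/k$. Hence

$$\varphi(x')\le A(x')+\frac{\tau L}2\|x'-y\|^2\le\Big(1-\frac1k\Big)\varphi(x)-\frac{\varepsilon}{2k}+\frac{\varepsilon}{8k}.$$

After $k$ accepted steps, $\varphi(x)\le-\frac38(1-e^{-1})\varepsilon<-\varepsilon/5$.

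(2) If $f(a)>f^\star+\varepsilon$, then $A(z^\star)\le f(z^\star)-f(a)<-\varepsilon/2$. Thus $z^\star$ survives as long as no anchor is $\varepsilon$-optimal.

(3) Let $N$ be the total number of rejected steps, and suppose $N\ge1$. Lemma 1 gives

$$N^2\le64(\tau Q/k)\ln(2eM)\ln(2eN).$$

In particular, $\ln(2eN)=O(\ln(2+QH))$. With $W=\tau QH\ln(2+QH)$, we get $N=O(\sqrt{W/k})$. There are $O(Pk+N)$ calls. Take $k=\lceil(W/P^2)^{1/3}\rceil$. ∎

**Lemma 3.** *Given at most $M$ points of $\mathcal X$, one of them $(\varepsilon/2)$-optimal, $O\big((QH\ln(2+QH))^{1/3}\big)$ calls find an $\varepsilon$-optimal point.*

*Proof.* Query any point and minimize the resulting linearization over $\mathcal X$. Smoothness shows that the new point has gap at most $2LR^2$.

Suppose the current gap is at most $2\varepsilon'$, where $\varepsilon'=2^j\varepsilon$ and $j\ge0$. Reset $Z$ to the given points. Run Algorithm 1 up to five times with $\tau=1$ and accuracy $\varepsilon'$, using each output as the next anchor. By Lemma 2, the best point found has gap at most $\varepsilon'$, whether or not a run halts. Repeat for decreasing $j$. The cost bounds form a geometric series dominated by $j=0$. ∎

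**Completing the proof.** Let $m^\star$ satisfy (1). Every minimizer of $f_{m^\star}$ is $2\delta$-optimal for $f$, and $2\delta\le\varepsilon/2$. Evaluating the stored minimizers gives the bound $M$. Accelerated gradient descent gives $O(\sqrt Q)$ [14].

If $H>\sqrt Q$, the other two terms exceed $\sqrt Q$. So assume $H\le\sqrt Q$, which gives $\ln(2+QH)=O(\ell)$. Lemma 3 yields the third term, and also the fourth when $\delta>\varepsilon/11$.

Now let $0<\delta\le\varepsilon/11$. The case $\delta=0$ follows by using a sufficiently small positive value. In Algorithm 2, every completed descent satisfies $f(b)<f(a)-2\delta$. If more than half of $S$ survived step 3, then

$$F(b)\le f(b)+\delta<f(a)-\delta\le F(a),$$

contradicting the choice of $a$. Hence $|S|$ at least halves.

The index $m^\star$ always survives, so one of the first $P=\lfloor H\rfloor+1$ descents halts. By Lemma 2, the output is $\varepsilon$-optimal and the cost is $O\big(H+(H^2Q\ell\delta/\varepsilon)^{1/3}\big)$. ∎

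## B Proof of Theorem 1: complexity lower bound

By scaling, take $L=R=1$ and let $\mathcal X$ be the unit ball. Then $Q=1/\varepsilon$.

For a convex Lipschitz function $g$, its *envelope* is $\min_y\{g(y)+\frac12\|y-x\|^2\}$. The envelope is convex and $1$-smooth, with gradient $x-y\in\partial g(y)$ at the minimizing point $y$. It lies between $g-\mathrm{Lip}(g)^2/2$ and $g$. Taking envelopes does not increase uniform distances.

We also use *locality*: if another convex function agrees with $g$ near $y$, their envelopes have the same value and gradient at $x$. This holds because a local minimizer of a convex function is global.

**Lemma 4.** *Let $n$ be a positive multiple of $400$, let $J\ge1$ be an integer, and put $\lambda=\ln(100nJ)$. Suppose*

$$32n^3J^2\lambda\le Q. \tag{2}$$

*There are at most $nQ^{3(J-1)}$ base functions and a random function $f$, obtained by perturbing a uniformly chosen base, with the following properties.*

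1. *All these functions satisfy Assumption 1 and have absolute value $O(\sqrt\varepsilon)$ on $\mathcal X$.*
2. *The function $f$ is uniformly within $\delta'=16\varepsilon^2n^3J\lambda$ of its base.*
3. *Every algorithm with $K<nJ/800$ calls finds an $\varepsilon$-optimal point of $f$ with probability at most $0.05$.*
4. *If $n=400$, there are at most $Q^{4J}$ possible functions $f$.*

*Proof.* **Step 1: construction.** Put

$$G=4\varepsilon n\sqrt J,\qquad\omega=Gn\lambda,\qquad B=\lceil Q^2\rceil.$$

For each stage $j\le J$, create $B$ blocks of $n+1$ coordinates. Stage 1 uses its first block. Each later stage uses a uniformly random block. Write $(t_j,x_{j,1},\dots,x_{j,n})$ for the block used at stage $j$, and put $\bar x_j=\frac1n\sum_ix_{j,i}$.

Choose special indices $i_j\in\{1,\dots,n\}$ uniformly, and define

$$A_{j,i}=x_{j,i}-\bar x_j+\frac{t_j}n-\mathbf 1\{i=i_j\}\,t_{j+1}.$$

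At stage $J$, the form with $i=i_J$ is omitted.

Let $E_{j,i}$ count the failures before the first success in Bernoulli trials of success probability $1/n$. All random choices are independent. Put $o_{j,i}=\omega-GE_{j,i}$ and

$$\Psi_k=-\frac{t_1}n+\sum_{j<k}\max_iA_{j,i}+\max_i(A_{k,i}+o_{k,i})-2\omega k,\qquad g=G\max_{k\le J}\Psi_k.$$

Let $f$ be the envelope of $g$. Its base is obtained by setting all offsets $o_{j,i}$ to zero.

The event $\mathcal E$ that all offsets are nonnegative has probability at least $1-nJe^{-\lambda}=0.99$. The distribution in the lemma is conditioned on $\mathcal E$. Below we work without conditioning until the end.

On $\mathcal E$, the distance to the base is at most $G\omega=\delta'$. There are $n^JB^{J-1}\le nQ^{3(J-1)}$ bases. For $n=400$, each has at most $(400\lambda+1)^{400J}\le Q^J$ offset patterns, which gives property 4.

By (2), $\mathrm{Lip}(g)=O(G\sqrt J)=O(\sqrt\varepsilon)$ and $2G\omega J\le\varepsilon$. On $\mathcal E$ we also have $|g(0)|\le2G\omega$. This gives property 1.

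**Step 2: the gap.** Set $t_j=x_{j,i_j}=(2J)^{-1/2}$ for every $j$, and set all other coordinates to zero. This is a unit vector at which all forms $A_{j,i}$ vanish. Therefore

$$f^\star\le-\frac{G}{n\sqrt{2J}}=-2\sqrt2\,\varepsilon. \tag{3}$$

Let $g_k$ be obtained from $G\max_{j\le k}\Psi_j$ by using the $n$ ordinary forms $x_{k,i}-\bar x_k+t_k/n$ at stage $k$. Then $g_k$ does not depend on $i_k$ or on later stages. Let $f^{(k)}$ be its envelope.

Bound each maximum in the modified $\Psi_k$ from below by the average of its forms. The terms in $t$ telescope. Thus, on $\mathcal E$, both $g_k$ and $f^{(k)}$ are everywhere at least

$$-2G\omega J\ge-\varepsilon. \tag{4}$$

**Step 3: a simulated oracle.** Fix the algorithm's randomness, and treat its output as query $K+1$. The simulation maintains a stage $k$, initially $1$. It knows the block of stage $k$ and all data of earlier stages.

Given a query $x$, assign to trial $e=0,1,\dots$ of index $i$ the level $x_{k,i}+\omega-Ge$. The level of the first success is the *score* $x_{k,i}+o_{k,i}$. An index becomes *exposed* when its first success is inspected.

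In one *round*, inspect the uninspected trials of unexposed indices in decreasing order of level, until a success occurs. Then continue through the trials at most $2G$ below that level. This last part involves at most $3n$ trials. Consequently:

- A round exposes at most $4$ indices in conditional expectation.
- After the round, every unexposed score is more than $2G$ below an exposed score.

If $i_k$ is exposed, the stage ends and the same query is processed at stage $k+1$. The simulation stops if stage $J$ ends. If $i_k$ is not exposed, the query is answered using $f^{(k)}$.

This answer does not depend on uninspected trials. To see this, delete the unexposed forms of stage $k$ from $g_k$, and let $y$ be the minimizing point in the resulting envelope at $x$. The coordinates $(x-y)_{k,i}$ have the form $G\mu(p_i-1/n)$, where $\mu\in[0,1]$ and $p$ is a probability vector. So passing from $x$ to $y$ changes each score difference by at most $G$. At $y$, each deleted form, with its offset, is therefore more than $G$ below a retained one. By locality, restoring these forms does not change the answer.

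**Step 4: agreement with the true oracle.** Call a query answered at stage $k$ *lucky* if some coordinate in the block used by a later stage exceeds $G$ in absolute value.

Those blocks are still uniform, given the simulation so far. A vector in $\mathcal X$ has at most $G^{-2}$ coordinates exceeding $G$ in absolute value. Hence the probability of any lucky query is at most

$$\frac{K+1}{BG^2}\le\frac{nJ}{BG^2}\le\frac1{16n}<0.01.$$

Suppose $\mathcal E$ holds and the query is not lucky. The point $y$ of Step 3 agrees with $x$ on all later blocks. The special form of stage $k$ is unexposed, so it remains inactive after a change by $|t_{k+1}|\le G$. When $k=J$, its omission likewise has no effect. For $j>k$, each form of stage $j$ is at most $4G$ at $y$, and so

$$\Psi_j(y)-\Psi_k(y)\le4G(j-k)+\omega-2\omega(j-k)<0.$$

Thus $g=g_k$ near $y$. By locality, the simulated answer is the true one.

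**Step 5: the simulation is slow.** Put $q=n/400$. Call a stage *short* if it ends within its first $q$ rounds.

Condition on the history before stage $k$, and imagine continuing that stage without checking whether $i_k$ is exposed. This continuation is independent of $i_k$ and exposes at most $4q$ indices in expectation during $q$ rounds. So the stage is short with probability at most $4q/n=0.01$.

A completed stage that is not short answers at least $q$ queries. Since $K<Jq/2$, stage $J$ can end only if more than half of the stages are short. By Markov's inequality, this has probability at most $0.02$.

Suppose $\mathcal E$ holds, no query is lucky, and stage $J$ does not end. Then the true run equals the simulated run, and the output has value at least $-\varepsilon$ by (4). By (3), it is not $\varepsilon$-optimal. The success probability conditional on $\mathcal E$ is at most $0.03/0.99<0.05$. ∎

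**Completing the proof.** The two functions $\pm x_1$ show that $K^\star\ge1$. Let $c_1$ be a small absolute constant, and let $c_2$ be small in terms of $c_1$.

First take $n=400$ and $J=\lfloor c_1\min\{H,\sqrt Q\}/\ell\rfloor$. If $J\ge1$, then (2) holds and $Q^{4J}\le M$. Store all possible functions $f$. Even for $\delta=0$, Lemma 4 and $K^\star\ge1$ give

$$K^\star\ge c\big(1+\min\{H,\sqrt Q\}/\ell\big). \tag{5}$$

This settles the case $H\ge\sqrt Q$. Otherwise, it remains to prove $K^\star\ge cT/\ell$ for

$$T=\min\{M,\ (HQ)^{1/3},\ (H^2Q\delta/\varepsilon)^{1/3}\}.$$

Take $J=1+\lfloor c_1H/\ell\rfloor$ and $n=400\lfloor c_2T/(\ell J)\rfloor$. If $n=0$, then (5) suffices. Otherwise $\lambda=O(\ell)$, and $J\ge c_1H/\ell$ gives

$$n^3J^2\le\frac{(400c_2)^3Q}{c_1\ell^2},\qquad n^3J\le\frac{(400c_2)^3Q\delta}{c_1^2\ell\varepsilon}.$$

Thus (2) holds and $\delta'\le\delta$. The number of bases is $n\le M$ when $J=1$, and at most $Q^{4(J-1)}\le M$ when $J\ge2$. Store the bases. Lemma 4 gives $K^\star\ge nJ/800\ge cT/\ell$. ∎

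## C Proof of Theorem 2

We need one more hard distribution, for a mismatch larger than the accuracy.

**Lemma 5.** *There are one base function and a random $f$ within $\delta'=O(\varepsilon\ell)$ of it, satisfying property 1 of Lemma 4, such that any algorithm with $K\le c\sqrt Q/\ell$ calls succeeds with probability at most $0.05$.*

*Proof.* Choose a multiple $n$ of $400$, of order $\sqrt Q/\ell$, with $\sqrt{5\varepsilon}\,n\lambda\le1$, where $\lambda=\ln(100n)$. For small $c$, we have $K+1\le n/400$. Put $G=\sqrt{5\varepsilon/n}$ and $\omega=Gn\lambda$. With offsets as before, let $f$ be the envelope of

$$g(x)=G\max_i(x_i-\bar x+o_i).$$

On $\mathcal E$, it is within $G\omega=5\varepsilon\lambda$ of the base with zero offsets, and both are $O(\sqrt\varepsilon)$ on $\mathcal X$. Also $\|o\|\le\omega\sqrt n\le1$, so $f^\star\le g(-o)=G\bar o$. Writing $v=x+o$, we obtain

$$f(x)-f^\star\ge G\big(\max_iv_i-\bar v\big)-G^2/2.$$

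Process the queries and the output by the rounds of Step 3. With probability at least $0.98$, at least $n/2$ indices remain unexposed. For each of them, $\max_jv_j-v_i$ at the output is at least $G$ times its remaining number of failures.

These numbers are conditionally independent, with mean $n-1$ and variance at most $n^2$. By Chebyshev's inequality, $n/2$ of them sum to at least $n^2/4$, except with probability $8n/(n-2)^2<0.021$. The gap is then at least $G^2(n/4-1/2)>\varepsilon$. Conditional on $\mathcal E$, the success probability is at most $0.041/0.99<0.05$. ∎

**Complexity upper bound.** A grid of $\lceil1/(2\delta)\rceil^d$ instances ensures (1). For (b), take $\delta=c'K^3\varepsilon^2/(d^2\ell^3)$ with $c'$ small. In the stated range, $\varepsilon^2\le\delta\le\varepsilon/4$. Hence $H=O(d\ell)$, and the fourth term of Theorem 1 gives at most $K$ calls. For (c), take $\delta=\varepsilon/4$ and use the third term. Part (d) follows from accelerated gradient descent.

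**Complexity lower bound.** We embed a hard distribution with at most $Q^{0.4d}$ bases into a Lipschitz family. Let $D=C\sqrt\varepsilon$ bound the absolute values of its functions.

Partition $\Theta$ into $\lfloor1/(4D)\rfloor^d\ge Q^{0.4d}$ equal cubes. Assign bases to at least half of the cubes, using every base equally often. On a cube with base $f^0$, put

$$f(\cdot;\theta)=\min\{1,\ \mathrm{dist}_\infty(\theta,\partial\,\mathrm{cube})/D\}\,f^0.$$

On unused cubes, put zero.

The family equals $f^0$ on the concentric cube of half the side length. Pack these central cubes with cells of side $2\delta'$. This gives $N\ge\frac12(8\delta')^{-d}$ cells, with equally many for each base. In each cell, independently draw a perturbation $f^1$ of its base, and replace the family there by

$$(1-w)f^0+wf^1,\qquad w=\mathrm{dist}_\infty(\theta,\partial\,\mathrm{cell})/\delta'.$$

The resulting family satisfies Assumptions 1–2, and equals $f^1$ at the center of the cell.

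Run an offline phase with at most $N/10$ calls. Independently choose a uniform cell, resample its perturbation, and test at its center. With probability at least $0.9$, the offline phase missed the interior of this cell, so its run is the same on the modified family. The resampled function has the hard distribution and is independent of the original offline run. Thus the average success probability on the modified family is at most $0.1+0.05<2/3$. It follows that

$$M(K,\varepsilon)>N/10\ge(c/\delta')^d. \tag{6}$$

For (b), use Lemma 4 with $J=1+\lfloor d/50\rfloor$ and $n=400\lceil3K/J\rceil$. Then $K<nJ/800$, $n=O(K/d)$ and $\lambda=O(\ell)$. The upper restriction on $K$ gives (2). There are at most $Q^{1/3+3d/50}\le Q^{0.4d}$ bases, and $\delta'=O(\varepsilon^2K^3\ell/d^2)$. Now apply (6). For (c), use Lemma 5 in (6).

For (a), use Lemma 4 with $n=400$ and $J=3K$. For small $c$, condition (2) holds and there are at most $Q^{4J}\le Q^{0.4d}$ possible functions $f$. Assign these functions directly to the cubes. Lemma 4 then applies even to an algorithm that knows the whole family.

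Finally, consider stored bits in (b) and (c). Fix a deterministic online algorithm and a memory string. Its successes at the $N$ centers are independent, with average probability at most $0.05$. By the arithmetic–geometric mean inequality, it succeeds at all centers with probability at most $0.05^N$. A scheme that is correct for every family therefore needs at least $20^N$ different strings, and hence at least $N$ bits. ∎

## D Proof of Theorem 3

**Lemma 6.** *Let $p_1,\dots,p_M:\mathcal X\to\mathcal X$ be continuous, with $\|p_m(x)-x\|\le r$, and put $\eta=r/(100H^2)$. There is a search tree of depth $O(H)$ whose nodes store a point $x$, an index set $S$, and the points $p_m(x)$ for $m\in S$. Its total size is $O(MH)$ vectors and scalars.*

*Fix any $m^\star$. Suppose that at each visited node with $m^\star\in S$, the search receives $\hat p$ with $\|\hat p-p_{m^\star}(x)\|\le\eta$. Then $m^\star$ belongs to every visited set, and the search stops at a node with $\|p_{m^\star}(x)-x\|<r$.*

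*Proof.* The root contains all indices. At a node with set $S$, Brouwer's fixed-point theorem gives $x\in\mathcal X$ with

$$\sum_{m\in S}(p_m(x)-x)=0. \tag{7}$$

Build an ordered list of clusters, starting from $U=S$. While $U$ is nonempty, choose a center $z=p_m(x)$ with $m\in U$, and put

$$U_\rho=\{j\in U:\|p_j(x)-z\|\le\rho\}.$$

Take the least $\rho\in\{0,2\eta,4\eta,\dots\}$ with $|U_{\rho+2\eta}|\le(1+1/H)|U_\rho|$. Record the cluster $U_{\rho+2\eta}$, and remove $U_\rho$ from $U$.

Since $(1+1/H)^{H^2}\ge M$, we have $\rho+2\eta\le4\eta H^2=r/25$. The cluster sizes sum to at most $(1+1/H)|S|$.

The children of the node are the clusters with $\|z-x\|\ge24r/25$. Along the direction $z-x$, the displacement $p_m(x)-x$ has component at least $23r/25$ for members of such a cluster, and at least $-r$ for all others. By (7), a child has at most $\frac{25}{48}|S|$ members. The depth is therefore $O(H)$, and the sets on each level have total size $O(M)$.

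The search stops if $\|\hat p-x\|<r-\eta$, which implies the required conclusion. Otherwise, it selects the first cluster with $\|\hat p-z\|\le\rho+\eta$. This test succeeds no later than the step that removed $m^\star$ from $U$, so the selected cluster contains $m^\star$. Its center satisfies $\|z-x\|\ge r-\rho-2\eta\ge24r/25$. It is therefore a child, and the search continues there. ∎

**Part (a).** Take $\eta=\Delta$ and $r=100H^2\Delta$. Define $p_m(x)-x$ by projecting

$$\Pi_{\mathcal X}(x-\nabla f_m(x))-x$$

onto the ball of radius $r$ about zero. Convexity of $\mathcal X$ gives $p_m(x)\in\mathcal X$. Compute $\hat p$ in the same way from $\nabla f(x)$. Projections are nonexpansive, so Lemma 6 applies with one call per node. At the final node, the displayed vector has norm below $r$ for $m=m^\star$. The corresponding vector for $f$ has norm at most $r+\Delta\le101H^2\Delta$.

**Part (b).** As in Appendix A, we may assume $H\le\sqrt Q$ and $\delta>0$. Define $r,\eta,\nu$ by

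$$\eta=\frac r{100H^2},\qquad\nu\eta^2=12\delta,\qquad2R\nu r=\frac\varepsilon4.$$

Then $r=9.6\cdot10^5\,RH^4\delta/\varepsilon$. If $r>R$, Lemma 3 already gives the claimed bound using only the stored minimizers. So assume $r\le R$, and let

$$p_m(x)=\arg\min_{y\in\mathcal X,\ \|y-x\|\le r}\Big\{f_m(y)+\frac\nu2\|y-x\|^2\Big\}.$$

The feasible set varies continuously with $x\in\mathcal X$, and the minimizer is unique. Hence $p_m$ is continuous.

At a node, consider the same problem with $f$ in place of $f_m$. The stored point $p_{m^\star}(x)$ is $2\delta$-optimal for it. Lemma 3 therefore finds a $4\delta$-optimal point $\hat p$ using only the vectors stored at that node. This point is $6\delta$-optimal for the problem with $f_{m^\star}$, so strong convexity gives

$$\|\hat p-p_{m^\star}(x)\|\le\sqrt{12\delta/\nu}=\eta.$$

Thus Lemma 6 applies. For the local problem, the role of $Q$ is played by

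$$\frac{(L+\nu)r^2}{4\delta}=O\big(H^8Q\delta/\varepsilon+H^4\big).$$

Summing the cost of Lemma 3 over $O(H)$ nodes gives $O\big(H^4\ell^{1/3}(1+Q\delta/\varepsilon)^{1/3}\big)$ calls.

At the final node, the ball constraint is inactive at $p=p_{m^\star}(x)$. First-order optimality gives $f_{m^\star}(p)-\min_{\mathcal X}f_{m^\star}\le2R\nu r=\varepsilon/4$. Since $r\le R$, we have $\nu r^2/2\le\varepsilon/16$ and $\delta\le10^{-5}\varepsilon$. Therefore

$$f(\hat p)\le f(p)+\frac{\nu r^2}2+4\delta\le f^\star+\frac\varepsilon4+\frac\varepsilon{16}+6\delta\le f^\star+\varepsilon.\qquad∎$$
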